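\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{\textbf{Sharp error bounds of the multilevel fast multipole method for scattering problems in 2-D}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the truncation error of the fast multipole method (FMM) for the 2-D Helmholtz kernel, with any number of M2M and L2L translations. For disjoint source and target discs we give an explicit bound that holds for all wave numbers and truncation numbers. We then consider non-adjacent quadtree boxes of equal size. If one truncation number $p$ is used throughout, and $p+1$ is at least the wave number times the box radius, we determine the worst-case error up to absolute constants, independent of frequency and tree depth. When the box size in wavelengths stays bounded, this error is asymptotic to $(\pi p)^{-3/2}2^{-p}$. For level-dependent truncation numbers we prove an upper bound, and deduce a form of the excess bandwidth formula that is valid at all frequencies.
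\end{abstract}

\section{Introduction}
The fast multipole method \cite{GR,Ro} is a standard way to apply the dense matrices that come from boundary integral equations. In 2-D scattering, a source acts on a distant target through a multipole expansion, several multipole-to-multipole (M2M) translations, one multipole-to-local (M2L) translation and several local-to-local (L2L) translations. Every step truncates Graf's addition theorem.

A single truncation is well understood. Amini and Profit \cite{AP} bounded the remainder in 2-D. In 3-D, Carayol and Collino \cite{CC} gave sharp high-frequency estimates, which support the excess bandwidth formula used in practice \cite{CJMS}. Translations were analyzed by Labreuche \cite{La}, by Koc, Song and Chew \cite{KSC} for diagonal forms in 3-D, and later for layered media \cite{ZWC} and complex coordinates \cite{GGHRW}. For the Laplace kernel, refined estimates are given in \cite{PSPS}, and translation chains are treated in \cite{WK}. For that kernel M2M and L2L at a fixed order add no error, which is not true of the Helmholtz kernel.

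The closest work is that of Meng \cite[Theorem 3]{Me}, who gave explicit bounds for a chain with one M2M and one L2L translation. The recent wideband analysis \cite[Theorems 3.2 and 3.3]{XWLW} uses these bounds in essentially the same form. For boxes of side $h$ and wave number $k$, they require at least $p\ge2kh$ and give the order $p^{-1}(0.6009)^p$. Their derivation neglects the M2M error in the later steps, and uses one inequality supported by a numerical plot. For comparison, the classical Laplace estimate, based on circumscribed discs, has the base $\sqrt2/(4-\sqrt2)\approx0.5469$.

In this paper we estimate the complete chain, with the coefficients that the algorithm actually computes (in exact arithmetic). Theorem \ref{t:explicit} is an explicit bound for any chain of nested discs whose two outer discs are disjoint. For non-adjacent quadtree boxes of equal side $h$, at any depth, we obtain the following.
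\begin{itemize}
\item With one truncation number $p\ge0$, the error is at most $220\,e^{7kh/12}2^{-p}$ (Corollary \ref{c:220}).
\item If also $p+1\ge kh/\sqrt2$, the worst-case error lies between two absolute multiples of a two-term expression in Bessel functions. For bounded $kh$ it is $(1+o(1))(\pi p)^{-3/2}2^{-p}$, so the exact base is $1/2$ (Theorem \ref{t:main}).
\item Level-dependent truncation numbers may be chosen by adding $\log_2(1/\varepsilon)$ to the excess bandwidth formula, where the tolerance $\varepsilon$ is first divided by $\ln^2(e+kh)$ (Corollary \ref{c:rule}).
\end{itemize}

Splitting a multilevel error by telescoping and then proving stability is a familiar strategy; see B\"orm and Melenk \cite{BM} for nested interpolation. Here the main stability result (Theorem \ref{t:stable}) says that the discarded coefficients obey the same bound as the exact ones, up to a controlled factor. Section 2 derives an exact formula for the error. Section 3 bounds the terms of this formula, and Section 4 proves the error estimates.

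\section{Error of the multilevel FMM}
We identify $\mathbb R^2$ with $\mathbb C$, write $\theta_w=\arg w$ and $H_n=H^{(1)}_n$, and let $k>0$. The single-layer potential is
$$(S\varphi)(x)=\frac{\ii}{4}\int_{\partial\Omega}H_0(k|x-y|)\varphi(y)\,ds(y).$$
For separated $x,y$ the FMM replaces $H_0(k|x-y|)$ by an approximation $F(x,y)$. We estimate
$$E=H_0(k|x-y|)-F(x,y).$$
By linearity, the error in $S\varphi$ is at most $\frac14\|\varphi\|_{L^1}\sup|E|$.

Define sequences $\cJ(w)$ and $\cH(w)$, indexed by $n\in\mathbb Z$, by
$$\cJ_n(w)=J_n(k|w|)e^{-\ii n\theta_w},\qquad \cH_n(w)=H_n(k|w|)e^{\ii n\theta_w}.$$
Let $*$ be convolution, let $\langle a,b\rangle=\sum a_nb_n$, and let $\Pi_p$ set the entries with $|n|>p$ to zero. Graf's theorem \cite[\S10.23]{DLMF} reads
\begin{equation}\label{graf}
\cJ(v)*\cJ(w)=\cJ(v+w),\qquad \sum_n\cH_{m+n}(w)\cJ_n(v)=\cH_m(w-v),
\end{equation}
where the second formula needs $|v|<|w|$.

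A \emph{chain} consists of source centers $y_0,\dots,y_L$ and target centers $x_0,\dots,x_{L'}$, listed from coarse to fine, with truncation numbers $p_\ell,p'_i\ge0$ and radii $r_\ell,r_i'>0$. We put $y_{L+1}=y$, $x_{L'+1}=x$ and $r_{L+1}=r'_{L'+1}=0$, and we require
$$|y_{\ell+1}-y_\ell|\le r_\ell-r_{\ell+1},\qquad |x_{i+1}-x_i|\le r'_i-r'_{i+1},\qquad r_0+r_0'<|x_0-y_0|.$$
Starting from $M^{L+1}=\cJ(0)$, the multipole expansion and the M2M translations are
\begin{equation}\label{up}
U^\ell=\cJ(y_{\ell+1}-y_\ell)*M^{\ell+1},\qquad M^\ell=\Pi_{p_\ell}U^\ell .
\end{equation}
The M2L and L2L translations are
$$\mathbf L^0_m=\sum_n\cH_{m+n}(x_0-y_0)M^0_n,\qquad
\mathbf L^{i+1}_m=\sum_n\cJ_{n-m}(x_i-x_{i+1})\mathbf L^i_n,$$
where each $\mathbf L^i_m$ is set to zero for $|m|>p_i'$. The output is $F=\langle\mathbf L^{L'},\cJ(x_{L'}-x)\rangle$. This is the usual algorithm, with the sign of the local index reversed.

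To treat both passes alike, put $N^{L'+1}=\cJ(0)$, $V^i=\cJ(x_i-x_{i+1})*N^{i+1}$ and $N^i=\Pi_{p_i'}V^i$. This is the recursion \eqref{up} for the points $-x_i$, so every bound on $U^\ell$ below also applies to $V^i$. The discarded coefficients are
$$a^\ell=U^\ell-M^\ell,\qquad b^i=V^i-N^i .$$

\begin{lemma}\label{l:id}
For every chain,
\begin{equation}\label{id}
E=\sum_{\ell}\langle\cH(x-y_\ell),a^\ell\rangle+\sum_i\langle\cH(x_i-y),b^i\rangle-\sum_{\ell,i}\langle\cH(x_i-y_\ell),a^\ell*b^i\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The definitions give $\langle\mathbf L^{i+1},N^{i+1}\rangle=\langle\mathbf L^i,N^i\rangle$. Hence $F=\langle\cH(x_0-y_0),M^0*N^0\rangle$. Unrolling the recursions gives
\begin{equation}\label{tel}
\begin{aligned}
M^0&=\cJ(y-y_0)-\sum_\ell\cJ(y_\ell-y_0)*a^\ell,\\
N^0&=\cJ(x_0-x)-\sum_i\cJ(x_0-x_i)*b^i .
\end{aligned}
\end{equation}
Now multiply out and apply \eqref{graf}. To justify the rearrangements, use the modified Bessel functions, for which $|J_n|\le I_n$ and $\sum_m I_{n-m}(u)I_m(v)=I_n(u+v)$. They show that each multiple series is dominated by $\sum_n|H_n(k|x_0-y_0|)|I_n(k(r_0+r_0'))<\infty$.
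\end{proof}

\section{Bounds on the discarded coefficients and on Bessel sums}
The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants implied by $\lesssim$ and $\asymp$ are also absolute. For $n\ge0$ and $z>0$ let
$$\sigma(n,z)=\max_{\tau\ge0}(n\tau-z\sinh\tau),\qquad \Delta(n,z)=|n^2-z^2|^{1/2}+n^{2/3}.$$
Thus $\sigma=0$ for $n\le z$, and $\sigma=n\arcosh(n/z)-\sqrt{n^2-z^2}$ for $n\ge z$. We have $\sigma(2n,2z)=2\sigma(n,z)$ and $-\partial_z\sigma=(n^2/z^2-1)_+^{1/2}$. The second formula gives
\begin{equation}\label{shrink}
\sigma(n,tz)-\sigma(n,z)\ge n\int_t^1\frac{\sqrt{1-v^2}}{v}\,dv\ge cn\ln\frac1t\qquad(z\le n,\ 0<t\le\tfrac34).
\end{equation}
Since $\sinh(u+\tau)\le e^\tau\sinh u+\sinh\tau$ for $u,\tau\ge0$, the definition of $\sigma$ also gives
\begin{equation}\label{gap}
\sigma(n,z)-\sigma(n,w)\ge n\tau-z\sinh\tau\qquad(1\le e^\tau\le w/z).
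\end{equation}

We use the following classical facts for integers $n\ge1$. The function $J_n$ is positive and increasing on $(0,n]$. By the recurrence relations, $J_n(z)$ therefore decreases in $n$ for $n\ge z$. Next,
\begin{equation}\label{olver}
J_n(z)\asymp\frac{e^{-\sigma(n,z)}}{\Delta(n,z)^{1/2}}\quad(0<z\le n),\qquad
|H_n(z)|\asymp\frac{e^{\sigma(n,z)}}{\Delta(n,z)^{1/2}}\quad(z>0).
\end{equation}
Put $f(t)=1+\sqrt{1-t^2}$ for $t\le1$ and $f(t)=1-\ii\sqrt{t^2-1}$ for $t>1$. As $n\to\infty$, uniformly in $t$,
\begin{equation}\label{ratio}
\frac{tJ_{n-1}(nt)}{J_n(nt)}\to f(t)\quad(0<t\le1),\qquad \frac{tH_{n+1}(nt)}{H_n(nt)}\to f(t)\quad(0<t\le3).
\end{equation}
Finally, uniformly for $2n\le w\le4n$,
\begin{equation}\label{debye}
H_n(w)=\frac{\sqrt{2/\pi}+o(1)}{(w^2-n^2)^{1/4}}\,e^{\ii(\sqrt{w^2-n^2}-n\arccos(n/w)-\pi/4)}.
\end{equation}
Formulas \eqref{olver}--\eqref{debye} are leading-order forms of the Debye and Olver expansions of the functions and their derivatives \cite[\S\S10.19, 10.20 and 9.7]{DLMF}. For bounded $n$, \eqref{olver} follows from the limiting forms at $0$ and $\infty$.

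\begin{lemma}\label{l:H}
Let $m,n\in\mathbb Z$ and $s,s'>0$. Then $|H_n(s)|$ increases with $|n|$ and decreases with $s$, and
\begin{equation}\label{cs}
|H_{m+n}(s+s')|\le|H_{2m}(2s)|^{1/2}|H_{2n}(2s')|^{1/2}.
\end{equation}
If $n\ne0$, then $s|H_n(s)|^2$ decreases with $s$, and $|H_n(s)|\le3e^{\sigma(|n|,s)}$.
\end{lemma}
\begin{proof}
Nicholson's formula \cite[\S13.73]{Wa} can be written as
$$|H_n(s)|^2=\frac4{\pi^2}\int_{-\infty}^\infty\int_0^\infty e^{2nt-2s|\sinh t|\cosh u}\,du\,dt.$$
It gives the first two monotonicity statements, and the Cauchy--Schwarz inequality gives \eqref{cs}. The monotonicity of $s|H_n(s)|^2$ is in \cite[\S13.74]{Wa}.

Let $n\ge1$ and $\psi(t)=nt-s\sinh t$. The Bessel--Schl\"afli integrals \cite[\S10.9]{DLMF} give $|H_n(s)|\le1+\frac1\pi+\frac1\pi\int_0^\infty e^{\psi}dt$. We have $\cosh(a+u)\ge\cosh a\cosh u$ for $a,u\ge0$. So at distance $u$ from the maximizer of $\psi$ on $[0,\infty)$, we get $|\psi'|\ge1-1/\cosh u$, and hence $\psi\le\sigma(n,s)-(u-\pi/2)_+$. The integral is thus at most $(\pi+2)e^{\sigma(n,s)}$, and $2+3/\pi<3$.
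\end{proof}

We first show that Kapteyn's inequality $|J_n(z)|\le e^{-\sigma(n,z)}$ survives any number of truncated translations.

\begin{theorem}\label{t:kap}
For every chain and all $\ell,n$, we have $|U^\ell_n|\le e^{-\sigma(|n|,kr_\ell)}$.
\end{theorem}
\begin{proof}
For real $\tau$ and $\theta$, the generating function of $J_n$ gives
\begin{equation}\label{gen}
\Big|\sum_n\cJ_n(w)e^{n(\tau+\ii\theta)}\Big|=e^{k|w|\sinh\tau\cos(\theta-\theta_w)}.
\end{equation}
By Parseval's identity, convolution with $\cJ(w)$ multiplies the norm $(\sum|a_n|^2e^{2n\tau})^{1/2}$ by at most $e^{k|w||\sinh\tau|}$. Truncation does not increase this norm. Hence $|U_n^\ell|\le e^{kr_\ell|\sinh\tau|-n\tau}$, and we optimize over $\tau$.
\end{proof}

By \eqref{olver}, this bound exceeds $J_n(kr_\ell)$ by the unbounded factor $\Delta^{1/2}$. To remove that factor we use the norm
$$\|a\|_\tau=\max_\pm\sum_n|a_n|e^{\pm n\tau}\qquad(\tau\ge0).$$
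It is submultiplicative under convolution, and truncation does not increase it. By \eqref{gen}, $|\cJ_n(w)|e^{\pm n\tau}\le I_0(k|w|\sinh\tau)$. Therefore
\begin{equation}\label{pt}
|(\cJ(w)*a)_n|\le e^{-|n|\tau}I_0(k|w|\sinh\tau)\|a\|_\tau .
\end{equation}

\begin{lemma}\label{l:l1}
If $z\ge\frac12$, $z\tau^3\ge\frac12$ and $k|w|\le z$, then
$\|\cJ(w)\|_\tau\le(1+Ce^{-z\tau^3/6})e^{z\sinh\tau}$.
\end{lemma}
\begin{proof}
Let $u=k|w|$. In the sum $\sum_n J_n(u)e^{n\tau}=e^{u\sinh\tau}$, only terms with $n<u$ can be negative. The bound $|J_n(u)|\le\min(1,u^{-1/3})$, whose second part is due to Landau \cite{Lan}, gives
$$\|\cJ(w)\|_\tau\le e^{z\sinh\tau}+2\min(1,u^{-1/3})(1+\tau^{-1})e^{u\tau}.$$
We have $\min(1,u^{-1/3})e^{u\tau}\lesssim z^{-1/3}e^{z\tau}$. This is clear for $u\ge z/2$, and for $u<z/2$ it follows from $z\tau\gtrsim z^{2/3}$. Finally, $z^{-1/3}(1+\tau^{-1})\lesssim1$ and $\tau\le\sinh\tau-\tau^3/6$.
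\end{proof}

\begin{theorem}\label{t:stable}
Suppose that $z_\ell:=kr_\ell=2^{-\ell}z_0$ and $P_\ell:=p_\ell+1\ge z_\ell$ for $0\le\ell\le L$. Let
\begin{equation}\label{T}
T=\sum_{\ell:\ z_\ell>1}e^{-\sigma(P_\ell,z_\ell)/2}.
\end{equation}
Then $|U^\ell_n|\le Ce^{CT}J_{|n|}(z_\ell)$ whenever $|n|\ge z_\ell$.
\end{theorem}
\begin{proof}
It suffices to treat $\ell=0$. If $z_0\le1$, the power series give $|U^0_n|\le I_n(z_0)\lesssim J_{|n|}(z_0)$. So let $z_0>1$.

We may append the centers $y+2^{-j}(y_L-y)$, $j=1,2,\dots$, with no truncation at them. By \eqref{graf} this changes none of the original sequences. The new levels have $a^i=0$ and are left out of $T$. Thus we may assume that there is a first level $\ell_*\ge1$ with $z_{\ell_*}\le1$. Put
$$X_\ell(\tau)=e^{-z_\ell\sinh\tau}\|U^\ell\|_\tau,\qquad X_\ell=\sup\{X_\ell(\tau):z_\ell\tau^3\ge1\}.$$
Since $\sum I_n(z)e^{n\tau}=e^{z\cosh\tau}$, we have $X_{\ell_*}(\tau)\le e$ for all $\tau\ge0$.

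We need one elementary remark. Let $n\ge z\ge1$, $0<t\le2z^{-1/3}$ and $\tau'=\max(t,\arcosh(n/z))$. Then
\begin{equation}\label{near}
n\tau'-z\sinh\tau'\ge\sigma(n,z)-C.
\end{equation}
Only the case $\tau'=t$ needs proof, and there $\sigma(n,z)\le(n-z)t$ and $z(\sinh t-t)\le C$.

Fix $\ell<\ell_*$ and $\tau$ with $z_\ell\tau^3\ge1$. Let $m$ be the largest index below $\ell_*$ with $z_m\tau^3\ge1$. For $\ell\le i<m$, Lemma \ref{l:l1} gives $X_i(\tau)\le(1+Ce^{-z_i\tau^3/12})X_{i+1}(\tau)$. Since $z_i\tau^3\ge2^{m-i}$, the product of these factors is bounded. Moreover,
$$U^m=\cJ(y_{\ell_*}-y_m)*M^{\ell_*}-\sum_{m<i<\ell_*}\cJ(y_i-y_m)*a^i .$$
Applying Lemma \ref{l:l1} with $z=z_m-z_i\ge z_m/2$ for $m<i\le\ell_*$, we obtain
$$X_\ell(\tau)\lesssim X_m(\tau)\lesssim1+\sum_{m<i<\ell_*}e^{-z_i\sinh\tau}\|a^i\|_\tau .$$

Consider an original level $i$ in this sum. Then $\tau<t:=z_i^{-1/3}<1$. Put $\psi(u)=P_iu-z_i\sinh u$, $\sigma_i=\sigma(P_i,z_i)$ and $\tau'=\max(t,\arcosh(P_i/z_i))$. Since $a^i$ is supported in $|n|\ge P_i$,
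$$e^{-z_i\sinh\tau}\|a^i\|_\tau\le2e^{-z_i\sinh\tau-(\tau'-\tau)P_i}\|U^i\|_{\tau'}\le2X_ie^{\psi(\tau)-\psi(\tau')}.$$
Here $\psi(\tau')\ge\sigma_i-C$ by \eqref{near}, while
$$\psi(\tau)\le(P_i-z_i)t\le\tfrac12\psi(2t)+C\le\tfrac12\sigma_i+C.$$
It follows that $X_\ell\le C(1+\sum_{\ell<i<\ell_*}e^{-\sigma_i/2}X_i)$, with the sum over original levels. Downward induction gives
$$X_\ell\le C\prod_{\ell<i<\ell_*}(1+Ce^{-\sigma_i/2})\le Ce^{CT}.$$

Now let $n\ge z_0$ and $\tau=\max(z_1^{-1/3},\arcosh(n/z_0))$. By \eqref{pt} and $I_0(u)\lesssim u^{-1/2}e^u$,
$$|U^0_{\pm n}|\le e^{-n\tau}I_0(z_1\sinh\tau)\|M^1\|_\tau\lesssim X_1\,\frac{e^{z_0\sinh\tau-n\tau}}{(z_0\sinh\tau)^{1/2}}.$$
We have $z_0\sinh\tau\gtrsim(n^2-z_0^2)^{1/2}+z_0^{2/3}\gtrsim\Delta(n,z_0)$. So \eqref{near} and \eqref{olver} complete the proof.
\end{proof}

We next estimate the sums that arise for square boxes. For $\kappa>0$, $z=\kappa/\sqrt2$ and an integer $P\ge z$, put $\vartheta=(1-z^2/P^2)^{1/2}+P^{-1/3}=\Delta(P,z)/P$ and
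\begin{equation}\label{Psi}
\Psi(P,\kappa)=\underbrace{\vartheta^{-1}J_P(z)\,|H_P(\tfrac32\kappa)|}_{\Psi'}+\underbrace{J_P(z)^2\,|H_{2P}(2\kappa)|}_{\Psi''}.
\end{equation}
Also put
$$A=\sum_{n\ge P}J_n(z)|H_n(\tfrac32\kappa)|,\qquad B=\sum_{n\ge P}J_n(z)|H_{2n}(2\kappa)|^{1/2}.$$

\begin{lemma}\label{l:tail}
Let $W_n$ be $1$, or $|H_n(b\kappa)|$ with $\frac32\le b\le3$, or $|H_{2n}(2\kappa)|^{1/2}$. Then
\begin{equation}\label{decay}
J_{P+j}(z)W_{P+j}\lesssim e^{-c\vartheta j}J_P(z)W_P\qquad(j\ge0).
\end{equation}
Moreover, $\sum_{n\ge P}J_n(z)\asymp J_P(z)/\vartheta\lesssim1$, $A\lesssim\Psi'$, $B^2\lesssim\Psi$, and
\begin{equation}\label{Psib}
\Psi(P,\kappa)\lesssim(1+\kappa)^{-1/2}e^{z\sinh\tau-P\tau}\qquad(0\le\tau\le\ln2).
\end{equation}
\end{lemma}
\begin{proof}
Note that $\vartheta\asymp1$ if $P\ge1.2z$. Write $n=P+j$. By \eqref{olver}, the nonconstant weights are comparable to $\Delta(n,w)^{-\gamma}e^{\sigma(n,w)}$, with $w\in[\kappa,3\kappa]$ and $\gamma\in\{\frac12,\frac14\}$. The $n$-derivatives of $\sigma(n,z)$ and of $\sigma(n,z)-\sigma(n,w)$ are at least
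$$\min(\arcosh(n/z),\ln\sqrt2)\gtrsim(1-z^2/n^2)^{1/2},$$
and this is $\gtrsim\vartheta$ once $j\ge1/\vartheta$ and $P\ge 1.2z$, or once $j\ge P^{1/3}$. It is also $\gtrsim(1-z^2/P^2)^{1/2}$ for all $j$. So between $P$ and $n$ both functions grow by at least $c\vartheta j-C$.

The factor $\Delta(n,z)$ increases with $n$. We claim that $\Delta(P,w)/\Delta(n,w)\lesssim1+\vartheta j$. If $n\le1.3z$, numerator and denominator are both comparable to $\kappa$. Otherwise $\vartheta\asymp1$ or $j\gtrsim P$, and the ratio is at most $1+(2nj)^{1/2}n^{-2/3}\lesssim1+j^{1/3}\lesssim1+\vartheta j$. This proves \eqref{decay}.

Summation gives $\sum_{n\ge P}J_n\lesssim J_P/\vartheta$, $A\lesssim\Psi'$ and $B^2\lesssim\vartheta^{-2}\Psi''$. By \eqref{olver}, $J_P/\vartheta\lesssim(P\vartheta^3)^{-1/2}\le1$. The claims $B^2\lesssim\Psi$ and $\sum_{n\ge P}J_n\gtrsim J_P/\vartheta$ are now clear if $P\ge1.2z$. If $P<1.2z$, then $|H_{2P}(2\kappa)|\asymp|H_P(\frac32\kappa)|\asymp\kappa^{-1/2}$, so $B^2\lesssim\Psi'$. In this case, for $j\le1/\vartheta$ we also have $\arcosh(n/z)\lesssim\vartheta$ and $\Delta(n,z)\lesssim P\vartheta$. Hence $J_n\gtrsim J_P$ for these $j$, which gives the lower bound for the sum.

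Finally, insert \eqref{olver} into \eqref{Psi}. In both cases the algebraic factors are $\lesssim P^{-1/2}\lesssim(1+\kappa)^{-1/2}$. For the exponential factors, apply \eqref{gap} with $\tau$ in $\Psi'$ and with $\tau/2$ in $\Psi''$, and use $2\sinh(\tau/2)\le\sinh\tau$.
\end{proof}

\section{Error bounds of the FMM}
\subsection{An explicit bound for the single-layer kernel}
Choose a line that strictly separates the disc of radius $r_0$ about $y_0$ from the disc of radius $r'_0$ about $x_0$. Let $s_\ell>r_\ell$ and $s_i'>r_i'$ be the distances of $y_\ell$ and $x_i$ from this line. Since $|x_i-y_\ell|\ge s_\ell+s_i'$, Lemmas \ref{l:id} and \ref{l:H} give
\begin{equation}\label{basic}
|E|\le\sum_\ell\alpha_\ell+\sum_i\alpha_i'+\sum_\ell\beta_\ell\sum_i\beta_i',
\end{equation}
where
$$\alpha_\ell=\sum_n|a^\ell_n||H_n(k|x-y_\ell|)|,\qquad\beta_\ell=\sum_n|a^\ell_n||H_{2n}(2ks_\ell)|^{1/2},$$
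and $\alpha_i',\beta_i'$ are formed in the same way from $b^i$, $|x_i-y|$ and $s_i'$.

\begin{theorem}\label{t:explicit}
For $0<r<s$ let
$$G(p,r,s)=\min_{r/s\le t<1}\frac{t^{p+1}}{1-t}\,e^{kr(1/t-t)/2}.$$
For every chain and every $k>0$,
\begin{align*}
|E|\le{}&6\sum_\ell G(p_\ell,r_\ell,|x-y_\ell|)+6\sum_iG(p'_i,r'_i,|x_i-y|)\\
&+12\sum_\ell G(p_\ell,r_\ell,s_\ell)\sum_iG(p_i',r_i',s_i').
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{gap} with $t=e^{-\tau}$, we have $\sum_{n>p}e^{\sigma(n,ks)-\sigma(n,kr)}\le G(p,r,s)$. Theorem \ref{t:kap} and Lemma \ref{l:H} then give $\alpha_\ell\le6G(p_\ell,r_\ell,|x-y_\ell|)$ and $\beta_\ell\le2\sqrt3\,G(p_\ell,r_\ell,s_\ell)$. The primed quantities are bounded likewise, and we apply \eqref{basic}.
\end{proof}

The M2L term can be compared directly with that of \cite{Me}. Fix $k$, take $L=L'=0$ and $p_0=p_0'=p$, and put $D=|x_0-y_0|$, $\gamma=|x-x_0|/D$ and $\rho=|y-y_0|/D$. Assume $0<\gamma<\frac12$ and $\rho>0$. The term is $E_{ML}=\langle\cH(x_0-y_0),M^0*b^0\rangle$, which equals the last two terms of \eqref{id}. Apply \eqref{cs} with $s=s'=kD/2$, and use $J_n(k\rho D)|H_{2n}(kD)|^{1/2}=O(n^{-3/4}(2\rho)^n)$ and its analogue for $\gamma$. From \eqref{id} when $\rho<\frac12$, and directly when $\rho\ge\frac12$, we get
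$$E_{ML}=O\Big(\frac1p\Big(\frac{\gamma}{1-\rho}\Big)^p\Big)\quad(\rho<\tfrac12),\qquad E_{ML}=O\big((4\gamma\rho)^p\big)\quad(\rho\ge\tfrac12).$$
In both cases the base is strictly smaller than the base $\gamma e^{3\rho/2}$ of \cite{Me}. For the unequal boxes considered there, it is $8/13\approx0.6154$ instead of $0.6374$. The larger base $1/\sqrt2$ of the multipole expansion error for those boxes is unchanged.

\subsection{Application to the quadtree}
Let $y_0$ and $x_0$ be the centers of two non-adjacent closed boxes of side $h$ at the same level of a quadtree. Let $y_\ell$ and $x_\ell$ be the centers of successive descendants that contain $y$ and $x$. The truncation numbers depend only on the level, so $p'_\ell=p_\ell$. We take $r_\ell=r'_\ell=2^{-\ell}h/\sqrt2$ and put
$$\kappa=kh,\qquad\kappa_\ell=2^{-\ell}\kappa,\qquad z_\ell=kr_\ell=\kappa_\ell/\sqrt2,\qquad P_\ell=p_\ell+1.$$
A strip of width $h$ separates the boxes. Taking its middle line, we have
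\begin{equation}\label{dist}
|x-y_\ell|,\ |x_\ell-y|\ge h(1+2^{-\ell-1}),\qquad s_\ell,\ s_\ell'\ge h(\tfrac12+2^{-\ell-1}).
\end{equation}
For given $\kappa$, $L$, $L'$ and $(p_\ell)$, let $\cE$ be the supremum of $|E|$ over all such boxes and points. In a uniform tree, each pair $(x,y)$ that is not evaluated directly passes through exactly one such chain. So the largest $\cE$ over the levels bounds the error of every kernel value.

\begin{corollary}\label{c:220}
If $p_\ell=p\ge0$ for all $\ell$, then $\cE\le220\,e^{7\kappa/12}2^{-p}$ for all $\kappa,L,L'$.
\end{corollary}
\begin{proof}
In Theorem \ref{t:explicit}, take $t_\ell=\sqrt2/(2^{\ell+1}+1)$ in the first two sums and $t_\ell=\sqrt2/(2^\ell+1)$ in the last two. These choices are allowed by \eqref{dist}. They give $z_\ell(1/t_\ell-t_\ell)/2\le7\kappa/12$ and $\le7\kappa/24$ respectively, with equality at $\ell=1$. The sums $\sum_{\ell\ge0}t_\ell/(1-t_\ell)$ are below $1.66$ and $4.07$. Hence
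$$\cE\le12\,e^{7\kappa/12}\big(1.66\,(\sqrt2/3)^p+4.07^2\,2^{-p}\big)\le220\,e^{7\kappa/12}2^{-p}.\qedhere$$
\end{proof}

For lower bounds we must separate the top level from the finer ones. Let $p_\ell=p$ for all $\ell$, and let $P=p+1\ge z=z_0$. Let $\hat a$ and $\hat b$ be the parts of $\cJ(y-y_0)$ and $\cJ(x_0-x)$ with $|n|\ge P$. By Lemma \ref{l:id}, the error for $L=L'=0$ is $E^0=R+R'-Q$, where
$$R=\langle\cH(x-y_0),\hat a\rangle,\qquad R'=\langle\cH(x_0-y),\hat b\rangle,\qquad Q=\langle\cH(x_0-y_0),\hat a*\hat b\rangle .$$
By Lemma \ref{l:H}, $|R|,|R'|\le2A$ and $|Q|\le4B^2$.

\begin{lemma}\label{l:top}
In this situation, $|E-E^0|\lesssim e^{-cP^{2/3}}\Psi(P,\kappa)$.
\end{lemma}
\begin{proof}
Let $\ell\ge1$, $n\ge P$ and $b\in\{\frac12,1\}$. The function $g(u)=-\partial_u\sigma(n,u)$ is nonincreasing, and $\kappa(b+t/2)\ge zt$ for $0\le t\le1$. Therefore
\begin{align*}
\sigma(n,\kappa(b+2^{-\ell-1}))-\sigma(n,\kappa(b+\tfrac12))&=\frac\kappa2\int_{2^{-\ell}}^1g(\kappa(b+t/2))\,dt\\
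&\le\frac\kappa2\int_{2^{-\ell}}^1g(zt)\,dt=\frac{\sigma(n,z_\ell)-\sigma(n,z)}{\sqrt2}.
\end{align*}
Combine this with Theorem \ref{t:kap}, Lemma \ref{l:H}, \eqref{dist}, \eqref{shrink} and \eqref{olver}. The terms of $\alpha_\ell$ and $\beta_\ell$ with index $\pm n$ are then at most $Cne^{-cn\ell}$ times the $n$th terms of $A$ and $B$. Hence $\sum_{\ell\ge1}\alpha_\ell\lesssim e^{-cP}A$ and $\sum_{\ell\ge1}\beta_\ell\lesssim e^{-cP}B$.

It remains to compare $a^0$ with $\hat a$. Let $P\le n\le3P/2$ and $\tau=\arcosh(n/z)$. By \eqref{tel}, \eqref{pt} and Theorem \ref{t:kap},
$$|(a^0-\hat a)_{\pm n}|\le2e^{-\sigma(n,z)}\sum_{\ell\ge1}\sum_{m\ge P}e^{m\tau-z_\ell\sinh\tau-\sigma(m,z_\ell)}.$$
Put $\eta=\ln(2^{\ell+1}/3)$, and bound $\sigma(m,z_\ell)$ from below by using $\tau+\eta$ in its definition. Since $\sinh(\tau+\eta)-\sinh\tau\le(e^\eta-1)\cosh\tau$, the last exponent is at most
$$-\eta m+2^{-\ell}n(e^\eta-1)\le-\eta(m-P)-P(\eta-1+e^{-\eta})\le-c(m-P)-cP\ell .$$
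Thus $|(a^0-\hat a)_{\pm n}|\lesssim e^{-cP}J_n(z)$. For $n>3P/2$ we use $|(a^0-\hat a)_{\pm n}|\le2e^{-\sigma(n,z)}\lesssim n^{1/2}J_n(z)$, together with \eqref{decay} and $\vartheta P\ge P^{2/3}$.

So the sums of $|a^0_n-\hat a_n|$ against the weights in $A$ and $B$ are $\lesssim e^{-cP^{2/3}}A$ and $\lesssim e^{-cP^{2/3}}B$. The same estimates hold for the target sequences. Insert them in \eqref{id}, and use \eqref{cs} and $A+B^2\lesssim\Psi$.
\end{proof}

We can now prove the main result. The function $\Psi$ is defined in \eqref{Psi}.

\begin{theorem}\label{t:main}
In the quadtree setting above, the following hold for all $L,L'\ge0$.
\begin{enumerate}
\item[(a)] Suppose that $P_\ell\ge z_\ell$ for $0\le\ell\le\max(L,L')$, and define $T$ by \eqref{T} over these levels. Then
$$\cE\lesssim e^{CT}\Big(\sum_\ell2^{-\ell/4}\Psi(P_\ell,\kappa_\ell)^{1/2}\Big)^2\lesssim e^{CT}\max_\ell\Psi(P_\ell,\kappa_\ell).$$
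\item[(b)] If $p_\ell=p$ for all $\ell$ and $p+1\ge\kappa/\sqrt2$, then
$$c\,\Psi(p+1,\kappa)\le\cE\le C\,\Psi(p+1,\kappa).$$
\item[(c)] If $p_\ell=p$ for all $\ell$, then as $p\to\infty$, uniformly in $L,L'$ and for $\kappa$ in a bounded set,
$$\cE=(1+o(1))\,(\pi p)^{-3/2}\,2^{-p}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{dist} and the monotonicity of $s|H_n(s)|^2$, for $n\ne0$ we have
$$|H_n(k|x-y_\ell|)|\lesssim2^{-\ell/2}|H_n(\tfrac32\kappa_\ell)|,\qquad|H_{2n}(2ks_\ell)|\lesssim2^{-\ell/2}|H_{2n}(2\kappa_\ell)|.$$
Theorem \ref{t:stable} and Lemma \ref{l:tail} now give
$$\alpha_\ell,\alpha'_\ell\lesssim e^{CT}2^{-\ell/2}\Psi(P_\ell,\kappa_\ell),\qquad\beta_\ell,\beta_\ell'\lesssim e^{CT}2^{-\ell/4}\Psi(P_\ell,\kappa_\ell)^{1/2}.$$
The claim follows from \eqref{basic}.

(b) The upper bound follows from Lemmas \ref{l:tail} and \ref{l:top}. For the lower bound, normalize $h=1$ and $y_0=0$. Suppose that $\cE/\Psi\to0$ along a sequence of parameters $(P,\kappa,L,L')$. After passing to a subsequence, one of three cases occurs.

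\emph{Case 1: $P$ is constant and $\kappa\to\kappa_*\ge0$.} By \eqref{Psib}, $\cE\to0$. Take $x_0=2$, and fix a chain of boxes for each point. The kernel $F$ has rank at most $2p+1$. So the pointwise limit of $F-H_0(\kappa)$ has rank at most $2p+2$. This limit is $H_0(\kappa_*|x-y|)-H_0(\kappa_*)$, or $\frac{2\ii}\pi\ln|x-y|$ if $\kappa_*=0$. For distinct $y$ these functions of $x$ are linearly independent on the target box, because they continue analytically and are singular at different points. This is a contradiction.

In the other two cases $P\to\infty$, and $E=E^0+o(\Psi)$ by Lemma \ref{l:top}. We take $y=(1+\ii)/2$, so that
\begin{equation}\label{R}
R=\sum_{n\ge P}J_n(z)H_n(\kappa|x|)(e^{\ii n\theta}+e^{-\ii n\theta}),\qquad\theta=\tfrac\pi4-\theta_x .
\end{equation}
If $|x-x_0|\le\frac34r_0$, then $|\hat b_{\pm n}|\lesssim e^{-cn}J_n(z)$ by \eqref{shrink} and \eqref{olver}. For such $x$ we therefore have $E=R+o(\Psi)$.

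\emph{Case 2: $P\to\infty$ and $z/P\to1$.} Here $\vartheta\to0$ and $\Psi\asymp\kappa^{-1/2}J_P(z)/\vartheta$. Take
$$x_0=2-\ii,\qquad w=\sqrt5\,\kappa,\qquad\theta=\arccos(P/w),\qquad x=\sqrt5\,e^{\ii(\pi/4-\theta)}.$$
Since $e^{-\ii\theta}\to(1-3\ii)/\sqrt{10}$, we have $x\to x_0$. As a function of $n$, the phase in \eqref{debye} has derivative $-\theta$ at $P$ and second derivative $O(1/P)$. Hence $H_{P+j}(w)=H_P(w)e^{-\ii j\theta}(1+o(1))$ uniformly for $0\le j\le P^{2/5}$. The terms with larger $j$ are negligible by \eqref{decay}, because $\vartheta P^{2/5}\to\infty$. Thus
$$\frac R{H_P(w)}=e^{\ii P\theta}\sum_{j\ge0}J_{P+j}(z)+e^{-\ii P\theta}\sum_{j\ge0}J_{P+j}(z)e^{-2\ii j\theta}+o\Big(\frac{J_P(z)}\vartheta\Big).$$
The first sum is comparable to $J_P(z)/\vartheta$. The second is $O(J_P(z))$ by Abel summation, since $J_{P+j}(z)$ decreases in $j$. As $|H_P(w)|\asymp\kappa^{-1/2}$, we get $|R|\gtrsim\Psi$, a contradiction.

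\emph{Case 3: $P\to\infty$ and $z/P\to\xi<1$.} Now $\vartheta$ is bounded below along the sequence. Take $x_0=2$. First let $\operatorname{Re}x=\frac32$ and $0\le\theta_x\le\pi/P$. Then $|x-x_0|\to\frac12<\frac34r_0$. Also $|x|=\frac32+O(P^{-2})$, so $|H_P(\kappa|x|)|\asymp|H_P(\frac32\kappa)|$ by \eqref{olver}.

By \eqref{ratio}, for fixed $n-P$ the ratio of consecutive products $J_nH_n$ in \eqref{R} tends to $q=\frac{\sqrt2}3f(3\xi/\sqrt2)/f(\xi)$. By \eqref{decay}, $|q|<1$ and dominated convergence applies. Hence
$$R=J_P(z)H_P(\kappa|x|)\Big(\frac{e^{\ii P\theta}}{1-qe^{\ii\pi/4}}+\frac{e^{-\ii P\theta}}{1-qe^{-\ii\pi/4}}+o(1)\Big).$$
Each fraction has modulus at least $\frac12$, and we can choose $\theta_x$ so that their arguments agree. Since $R=E+o(\Psi)=o(\Psi)$, it follows that $\Psi'=o(\Psi)$. Consequently $A=o(\Psi)$ and $\Psi''/\Psi\to1$.

Next let $x=(3+\ii)/2$. Then $E=-Q+o(\Psi)$, where
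$$Q=\sum_{|m|,|n|\ge P}H_{m+n}(2\kappa)J_m(z)J_n(z)e^{\ii(m-n)\pi/4}.$$
If $mn<0$, then $|H_{m+n}(2\kappa)|\le|H_{\max(|m|,|n|)}(\frac32\kappa)|$. These terms therefore contribute at most $4A\sum_{n\ge P}J_n(z)\lesssim A$. The two quadrants with $mn>0$ have equal sums. Put $\tilde q=f(\sqrt2\xi)/(\sqrt2f(\xi))$. By \eqref{ratio}, \eqref{cs} and \eqref{decay}, we have $|\tilde q|<1$ and
$$Q=\frac{2J_P(z)^2H_{2P}(2\kappa)}{(1-\tilde qe^{\ii\pi/4})(1-\tilde qe^{-\ii\pi/4})}+o(\Psi).$$
So $|E|\ge(\frac12-o(1))\Psi$. This contradiction proves (b).

(c) We keep the same normalization. Uniformly for bounded $s>0$, as $n\to\infty$,
$$J_n(s)\sim\frac{(s/2)^n}{n!},\qquad H_n(s)\sim-\frac\ii\pi(n-1)!\,(2/s)^n .$$
Hence $A=O((\sqrt2/3)^p)$ and $\Psi=O(p^{-3/2}2^{-p})$. By Lemma \ref{l:top}, $E=-Q+o(p^{-3/2}2^{-p})$. If $|x_0|\ge\sqrt5$, then Lemma \ref{l:H} gives $Q=O((2/5)^p)$. Otherwise we may rotate so that $x_0=2$.

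Both $u=x_0-x$ and $y$ range over the unit square centered at $0$. As above, the terms of $Q$ with $mn<0$ contribute $O(A)$. Therefore
$$Q=-\frac\ii\pi\sum_{m,n\ge P}(1+o(1))\,c_{mn}\,(u^my^n+\bar u^m\bar y^n)+O(A),\qquad c_{mn}=\frac{(m+n-1)!}{2^{m+n}m!\,n!}.$$
By Stirling's formula $c_{mn}\lesssim P^{-3/2}$, and $c_{mn}\sim(2\sqrt\pi P^{3/2})^{-1}$ for fixed $m-P$ and $n-P$. Since $|u|,|y|\le1/\sqrt2$, we obtain, uniformly in $u$ and $y$,
$$Q=-\frac{\ii}{(\pi P)^{3/2}}\Big(\operatorname{Re}\frac{(uy)^P}{(1-u)(1-y)}+o(2^{-P})\Big).$$
Away from the corners of the square, $(\sqrt2|u|)^P\to0$. Hence $\sup_u(\sqrt2|u|)^P/|1-u|\to\sqrt2$, and the real part above has modulus at most $(2+o(1))2^{-P}$. It equals $2\cdot2^{-P}=2^{-p}$ at $y=\bar u=(1+\ii)/2$.
\end{proof}

The proof shows that the base $1/2$ comes from the terms discarded on the source side and on the target side at once. The terms discarded on one side give only the base $\sqrt2/3$. Part (a) leads to a rule for the truncation numbers.

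\begin{corollary}\label{c:rule}
Let $0<\varepsilon\le1$, $\Lambda=\ln(e+\kappa)$ and $d=\ln(\Lambda^2/\varepsilon)$. Suppose that at every level
\begin{equation}\label{rule}
p_\ell+1\ \ge\ z_\ell+\tfrac12(3d)^{2/3}z_\ell^{1/3}+\frac d{\ln2}.
\end{equation}
Then $\cE\le C\varepsilon(1+\kappa)^{-1/2}$ for all $\kappa,L,L'$. This fails, for every absolute $C$, if the second or the third term in \eqref{rule} is multiplied by a fixed $\omega\in(0,1)$.
\end{corollary}
\begin{proof}
Fix $\ell$. Put $\tau_0=(3d/z_\ell)^{1/3}$ and $1/\tau=1/\tau_0+1/\ln2$. Then $\tau<\ln2$ and
$$\frac{\sinh\tau}\tau\le1+\frac{\tau^2/6}{1-\tau^2/20}\le1+\frac{\tau_0^2}6 .$$
The right side of \eqref{rule} equals $z_\ell(1+\tau_0^2/6)+d/\tau$, so $P_\ell\tau-z_\ell\sinh\tau\ge d$. Hence $\sigma(P_\ell,z_\ell)\ge d$, and $T\lesssim\Lambda e^{-d/2}\le1$. By \eqref{Psib}, $\Psi(P_\ell,\kappa_\ell)\lesssim(1+\kappa_\ell)^{-1/2}e^{-d}$. The bound now follows from Theorem \ref{t:main}(a), because $\sum_{\ell\ge0}(2^\ell+\kappa)^{-1/4}\lesssim\Lambda(1+\kappa)^{-1/4}$.

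For the last claim, take $L=L'=0$ and the least $P$ allowed by the modified rule. If the third term is reduced, fix $\kappa$ and let $\varepsilon\to0$. Part (c) gives $\cE=\varepsilon^{\omega+o(1)}$. If the second term is reduced, let $\varepsilon=1/\kappa\to0$. Then
$$\sigma(P,z)\sim\tfrac{2\sqrt2}3(P-z)^{3/2}z^{-1/2}\sim\omega^{3/2}d,\qquad1\le P\vartheta^3\lesssim d.$$
Part (b) and \eqref{olver} give $\kappa^{1/2}\cE=\varepsilon^{\omega^{3/2}+o(1)}$.
\end{proof}

The first two terms of \eqref{rule} are the excess bandwidth formula \cite{CJMS}, whose familiar coefficient $1.8$ is $\frac12(3\ln10)^{2/3}$. For boxes in the standard interaction list we have $|H_0(k|x-y|)|\gtrsim(1+\kappa)^{-1/2}$, so the corollary also bounds the relative error by $C\varepsilon$. In a whole tree it suffices to use the value of $d$ from the coarsest level.

\subsection{An explicit bound for the double-layer kernel}
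For the double-layer potential, $\cJ(y-y_L)$ is replaced by its derivative with respect to $y$ in a unit direction $\nu$, with the centers held fixed. The error is then $\partial_\nu E$.

\begin{theorem}
Define $G^*$ like $G$, with the extra factor $k+\frac{2(p+1)}{r(1-t)}$ inside the minimum. Then $|\partial_\nu E|$ satisfies the bound of Theorem \ref{t:explicit}, with $G^*$ in place of $G$ in the first three of the four sums.
\end{theorem}
\begin{proof}
By \eqref{graf}, $\partial_\nu\cJ(y-y_L)=\cJ(y-y_L)*\chi$, where $|\chi_{\pm1}|=k/2$ and the other entries of $\chi$ vanish. In the norm used for Theorem \ref{t:kap}, $\chi$ has size at most $k\cosh\tau$. That proof therefore gives
$$|\partial_\nu a^\ell_n|\le\max(k,|n|/r_\ell)\,e^{-\sigma(|n|,kr_\ell)}.$$
For $n\ne0$, \eqref{graf}, Lemma \ref{l:H} and the recurrence for $H_n$ give
$$|\partial_\nu\cH_n(x_i-y)|\le k|H_{|n|+1}(k|x_i-y|)|\le(k+2|n|/r_i')\,|H_n(k|x_i-y|)|.$$
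Differentiate \eqref{id} term by term, which is allowed by locally uniform convergence. Then repeat the proof of Theorem \ref{t:explicit}, using $\sum_{n>p}nt^n\le(p+1)t^{p+1}/(1-t)^2$.
\end{proof}

\section{Conclusion and discussion}
We have bounded the truncation error of the 2-D Helmholtz FMM along translation chains of any length. For equal quadtree boxes and one truncation number with $p+1\ge kh/\sqrt2$, the worst-case error is comparable to \eqref{Psi}, uniformly in frequency and depth. For bounded $kh$, the upper bound of order $p^{-1}(0.6009)^p$ in \cite{Me} is replaced by the exact asymptotics $(\pi p)^{-3/2}2^{-p}$.

The absolute constants in Theorem \ref{t:main}(a),(b) and Corollary \ref{c:rule} have not been computed. The lower bounds concern the worst position of the points, so a particular boundary may give a smaller error. For unequal boxes, level-dependent truncation numbers and the double-layer kernel, only upper bounds are proved. Rounding errors, and the further errors of local interpolation in diagonal forms, are not considered.

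\end{document}
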